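# The optimal evaluation complexity of monotone equilibrium and fixed point problems in negatively curved Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone Lipschitz-type equilibrium problem and the fixed point problem of a nonexpansive mapping on a Hadamard manifold of curvature at most $-\kappa<0$. Suppose that a common solution lies within distance $R$ of the starting point. We prove that the dimension-free worst-case number of evaluations of the mapping needed to bring both residuals below $\varepsilon\le R$ has order
$$\frac R\varepsilon+\frac{\log(1+\kappa R^2)}{\kappa\varepsilon^2}.$$
The upper bound is attained by a restarted viscosity extragradient method with a backward inertial search. The method needs neither $\kappa$ nor $R$, and solves logarithmically many strongly convex subproblems per evaluation. The lower bound holds for all randomized algorithms on hyperbolic spaces of large dimension. In flat space of large dimension, and even on the product of a high-dimensional hyperbolic space with one line, the order is $R^2/\varepsilon^2$. Thus negative curvature reduces the coefficient of $\varepsilon^{-2}$ from quadratic to logarithmic in $R$.

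**Mathematics Subject Classification:** 47J25; 65K15; 53C23; 68Q25; 90C33

**Keywords:** Equilibrium problem; Nonexpansive mapping; Viscosity; Hadamard manifold; Negative curvature; Oracle complexity

## 1 Introduction

Equilibrium problems provide a common language for minimization, saddle point and Nash problems [2]. Given a closed convex subset $C$ of a Hadamard manifold $M$ and a bifunction $f:C\times C\to\mathbb R$, the problem is to
$$\text{find } x\in C \text{ such that } f(x,v)\ge0\quad\text{for all }v\in C. \tag{1.1}$$
Its solution set is denoted by $EP(f,C)$; see [3] for the theory on manifolds. A standard tool is the extragradient method [4, 5]. With
$$\Pi_x(z)=\operatorname*{arg\,min}_{v\in C}\Big\{\lambda f(z,v)+\tfrac12d^2(x,v)\Big\}, \tag{1.2}$$
it moves from $x$ to $\Pi_x(\Pi_x(x))$.

Let $S:C\to C$ be nonexpansive, with fixed point set $F(S)$. Ndlovu, Jolaoso, Aphane and Abass [1] proposed a method for finding a point of
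$$\Omega=F(S)\cap EP(f,C)$$
when $f$ is pseudomonotone. It combines extragradient steps with the viscosity technique of Halpern and Moudafi [6, 7] and with an inertial step that points backward, toward an earlier iterate. Two expectations motivate that work: a suitable geometry can make a problem easier, and viscosity and inertia make a method faster. Its evidence for speed is numerical.

We examine both expectations by asking how much work *any* method needs. Accuracy is measured by
$$\operatorname{res}(x)=\max\{d(x,\Pi_x(x)),\ d(x,Sx)\}. \tag{1.3}$$
The first entry is the quantity in the stopping test of [1], and $\operatorname{res}$ vanishes exactly on $\Omega$. Throughout, $R$ bounds the distance from the starting point to $\Omega$.

For one nonexpansive mapping, Halpern's iteration reaches residual $\varepsilon$ in $O(R/\varepsilon)$ steps [8, 9], also in geodesic spaces [10]. This is optimal in Hilbert space [11]. For two mappings in CAT(0) spaces, the estimates in [12, 13] are quadratic in $1/\varepsilon$, and the usual Fejér argument gives $O(R^2/\varepsilon^2)$. Hyperbolic versions of the standard arguments give $O(R/(\sqrt\kappa\,\varepsilon^2))$ for small $\varepsilon$; see Lemmas 3.3 and 3.4.

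In geodesically convex minimization, negative curvature is known to obstruct acceleration [14–16]. Gains from curvature have been obtained for the smaller class of horospherically convex functions [17, 18]. We show that the common solution problem gains from negative curvature without any strengthened convexity. Put
$$\mathcal N_\kappa(R,\varepsilon)=\frac R\varepsilon+\frac{\log(1+\kappa R^2)}{\kappa\varepsilon^2}\quad(\kappa>0),\qquad \mathcal N_0(R,\varepsilon)=\frac R\varepsilon+\frac{R^2}{\varepsilon^2}.$$

**Theorem 1.1** *Let $\kappa>0$ and $0<\varepsilon\le R$. Consider problems with $f$ monotone and of Lipschitz type (conditions (D1)–(D4) below), $\lambda(4c_1+c_2)\le1$, $S$ nonexpansive, and a point of $\Omega$ within distance $R$ of the starting point.*

*(i) On every Hadamard manifold of curvature at most $-\kappa$, Algorithm 3.1 finds $x$ with $\operatorname{res}(x)\le\varepsilon$ after $O(\mathcal N_\kappa(R,\varepsilon))$ evaluations of $S$. It solves $O(\log(2R/\varepsilon))$ subproblems (1.2) per evaluation.*

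*(ii) On hyperbolic space of curvature $-\kappa$ and sufficiently large dimension, every randomized algorithm that succeeds with probability at least $1/2$ needs order $\mathcal N_\kappa(R,\varepsilon)$ evaluations of $S$ in the worst case, even if it knows $f$.*

*(iii) On the product of such a space with a line, the lower bound is of order $R^2/\varepsilon^2$.*

*All implied constants are absolute.*

The theorem and its proof have the following features.

1. The upper bound uses no lower curvature bound and does not depend on the dimension.
2. The lower bound also covers the larger pseudomonotone class of [1]. Hence no inertial term can improve the exponent of $\varepsilon$ in a dimension-free bound.
3. Restarted viscosity with a backward search is provably faster than the two standard ways of iterating the average of $S$ and the resolvent of $f$. At curvature $-1$ and small $\varepsilon$, both can need order $R/\varepsilon^2$ steps (Sect. 5), against $(\log R)/\varepsilon^2$ for Algorithm 3.1.

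The main new ingredient is Lemma 3.5. If the midpoint of two mappings nearly fixes two distant points, then the geodesic between them contains a much better approximate common fixed point. The lemma is in the spirit of the stability of quasi-geodesics [19].

Several other ingredients are borrowed. Restarting Halpern's iteration appears in [11, 20]. Computing a resolvent by repeated extragradient steps is Nemirovski's idea [21]. The lower bound adapts the chain construction of [22] and the random rotation of [23] to hyperbolic space.

Section 2 collects geometric tools, and Sect. 3 contains the algorithm and both bounds. Section 4 gives applications, Sect. 5 analyses two examples, and Sect. 6 concludes.

## 2 Preliminaries

A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. We write $x\#_ty=\exp_x(t\exp_x^{-1}y)$, and $x\#y$ for the midpoint. The following facts hold in every complete CAT(0) space [19, 24].

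**Proposition 2.1** *Projections onto closed convex sets are nonexpansive, and for $s,t\in[0,1]$,*
$$d(x\#_ty,\ x'\#_ty')\le(1-t)d(x,x')+t\,d(y,y'), \tag{2.1}$$
$$d^2(z,x\#y)\le\tfrac12d^2(z,x)+\tfrac12d^2(z,y)-\tfrac14d^2(x,y), \tag{2.2}$$
$$d^2(y\#_sz,\ y\#_tz')\le st\,d^2(z,z')+(t-s)\big(t\,d^2(y,z')-s\,d^2(y,z)\big), \tag{2.3}$$
$$d^2(x,z')+d^2(x',z)-d^2(x,z)-d^2(x',z')\le2d(x,x')\,d(z,z'). \tag{2.4}$$
*If $g:C\to\mathbb R$ is convex and lower semicontinuous, then $\Phi=g+\frac12d^2(x,\cdot)$ has a unique minimizer $z$, and $\Phi(v)\ge\Phi(z)+\frac12d^2(z,v)$ on $C$.*

We realize the hyperbolic space $\mathbb H^\nu$ of curvature $-1$ as the upper sheet of $\langle x,x\rangle=-1$ in Minkowski space. Then
$$\cosh d(x,y)=-\langle x,y\rangle,\qquad x+y=2\cosh\big(\tfrac12d(x,y)\big)\,(x\#y). \tag{2.5}$$
A Hadamard manifold of curvature at most $-1$ is a CAT($-1$) space.

**Proposition 2.2** (Reshetnyak [25]) *For every geodesic quadrilateral in a CAT($-1$) space there are a convex, possibly degenerate, quadrilateral region in $\mathbb H^2$ and a nonexpansive map from it into the space that takes its sides isometrically onto the given sides.*

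**Lemma 2.3** *In a CAT($-1$) space, let $m=a\#b$ and $\sigma=\frac12d(a,b)$. For every point $z$ and every geodesic segment $\Gamma$,*
$$2\cosh\sigma\,\cosh d(m,z)\le\cosh d(a,z)+\cosh d(b,z), \tag{2.6}$$
$$2\cosh\sigma\,\sinh d(m,\Gamma)\le\sinh d(a,\Gamma)+\sinh d(b,\Gamma). \tag{2.7}$$

*Proof* Inequality (2.6) follows from (2.5) by triangle comparison.

For (2.7), let $a',b'$ be the points of $\Gamma$ nearest to $a,b$. Apply Proposition 2.2 to $abb'a'$, and mark the corresponding points of $\mathbb H^2$ by bars. With $\bar\Gamma=[\bar a',\bar b']$ we have $d(m,\Gamma)\le d(\bar m,\bar\Gamma)$, so we may assume $\bar m\notin\bar\Gamma$.

Take the line through the point of $\bar\Gamma$ nearest to $\bar m$, perpendicular to the segment joining that point to $\bar m$. Let $\psi$ be the hyperbolic sine of the signed distance to this line, positive at $\bar m$. Then $\psi(\bar m)=\sinh d(\bar m,\bar\Gamma)$ and $\psi\le0$ on $\bar\Gamma$. Hence $\psi(\bar a)\le\sinh d(a,a')$ and $\psi(\bar b)\le\sinh d(b,b')$. Since $\psi$ is the restriction of a linear form, (2.5) gives $2\cosh\sigma\,\psi(\bar m)=\psi(\bar a)+\psi(\bar b)$. □

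**Proposition 2.4** (Kirszbraun–Valentine; see [26]) *Every nonexpansive map from a subset of $\mathbb H^\nu$ into $\mathbb H^\nu$ has a nonexpansive extension to $\mathbb H^\nu$.*

## 3 Main results

Let $M$ have curvature at most $-\kappa$, where $\kappa\ge0$. Let $C\subset M$ be closed and convex, $S:C\to C$ nonexpansive, and $\Omega\ne\emptyset$. We assume that for all $x,y,z\in C$:

- **(D1)** $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$;
- **(D2)** $f(x,y)+f(y,z)\ge f(x,z)-c_1d^2(x,y)-c_2d^2(y,z)$, with constants $c_1,c_2>0$;
- **(D3)** $f(x,\cdot)$ is convex and lower semicontinuous;
- **(D4)** $f(\cdot,y)$ is upper semicontinuous.

Fix $\lambda>0$ with $\lambda(4c_1+c_2)\le1$.

**Algorithm 3.1**

*Initialization.* Choose $y_0\in C$ and $\varepsilon\ge0$. Compute $\operatorname{res}(y_0)$ and put $\delta_k=2^{1-k}\operatorname{res}(y_0)$. Whenever a computed residual is at most $\varepsilon$, here or below, stop and return that point.

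*Stage $k=0,1,\dots$* Put $x_0=y_k$ and $n=0$.

*Step 1 (extragradient).* Compute $Sx_n$, $z_1=\Pi_{x_n}(x_n)$ and $\operatorname{res}(x_n)$. Iterate $z_{i+1}=\Pi_{x_n}(z_i)$ up to the first $i\ge1$ with
$$2^{-i}d(x_n,z_1)\le\xi_n:=\frac{\delta_k}{100(n+1)^2}.$$
Put $t_n=z_i\#Sx_n$.

*Step 2 (restart).* If $d(x_n,t_n)\le\delta_k/3$, put $y_{k+1}=x_n$ and begin stage $k+1$.

*Step 3 (backward inertia).* If $n\in\{1,2,4,8,\dots\}$, compute the residuals of
$$w_j=\exp_{x_n}\Big(\frac jn\exp^{-1}_{x_n}y_k\Big),\qquad j=1,\dots,n.$$

*Step 4 (viscosity).* Put
$$x_{n+1}=\exp_{y_k}\Big(\frac{n+1}{n+2}\exp^{-1}_{y_k}t_n\Big),$$
increase $n$ by one, and return to Step 1.

### 3.1 The upper bound

We first show that Step 1 approximates a nonexpansive resolvent of $f$. Resolvents of this type are studied in [27].

**Lemma 3.2** *For $x\in C$, let $z_0=x$ and $z_{i+1}=\Pi_x(z_i)$. Then $z_i$ converges to a point $Jx\in C$. The map $J$ is nonexpansive, $F(J)=EP(f,C)$, and*
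$$d(z_i,Jx)\le2^{1-i}d(x,z_1),\qquad \tfrac12d(x,z_1)\le d(x,Jx)\le\tfrac32d(x,z_1).$$

*Proof* By Proposition 2.1, for $v\in C$,
$$\lambda f(z_i,v)+\tfrac12d^2(x,v)\ge\lambda f(z_i,z_{i+1})+\tfrac12d^2(x,z_{i+1})+\tfrac12d^2(z_{i+1},v). \tag{3.1}$$
Add the cases $(i-1,\ v=z_{i+1})$ and $(i,\ v=z_i)$, and use (D2):
$$d^2(z_i,z_{i+1})\le\lambda c_1d^2(z_{i-1},z_i)+\lambda c_2d^2(z_i,z_{i+1}).$$
Since $\lambda c_1\le\frac14(1-\lambda c_2)$, each step is at most half as long as the preceding one. This proves convergence and the first estimate.

By (D2) and the case $(i-1,\ v=z_{i+1})$ of (3.1),
$$\lambda f(z_i,z_{i+1})\ge\tfrac12d^2(x,z_i)-\tfrac12d^2(x,z_{i+1})-o(1)=o(1).$$
Letting $i\to\infty$ in (3.1) and using (D4), we obtain
$$\lambda f(Jx,v)+\tfrac12d^2(x,v)\ge\tfrac12d^2(x,Jx)+\tfrac12d^2(Jx,v)\qquad(v\in C). \tag{3.2}$$
Add (3.2) for $(x,\ v=Jx')$ and $(x',\ v=Jx)$. By (D1) and (2.4),
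$$d^2(Jx,Jx')\le d(x,x')\,d(Jx,Jx'),$$
so $J$ is nonexpansive. If $Jx=x$, then (3.2) gives $x\in EP(f,C)$. Conversely, $x\in EP(f,C)$ gives $z_1=x$, and so $Jx=x$.

Finally, add (3.1) for $(0,\ v=Jx)$ and (3.2) for $v=z_1$. By (D2) and (D1),
$$d^2(z_1,Jx)\le\lambda\big[f(x,Jx)-f(x,z_1)+f(Jx,z_1)\big]\le\lambda c_1d^2(x,z_1)+\lambda c_2d^2(z_1,Jx).$$
Thus $d(z_1,Jx)\le\frac12d(x,z_1)$, which gives the last estimate. □

From now on, write $T_1=J$ and $T_2=S$, fix $p\in\Omega$, and put
$$Ux=T_1x\#T_2x,\qquad\Delta(x)=d(x,Ux),\qquad r(x)=\max_{i=1,2}d(x,T_ix).$$
The map $U$ is nonexpansive and fixes $p$. The functions $\Delta$ and $r$ are 2-Lipschitz. Lemma 3.2 and (2.1) give
$$\Delta\le r\le\tfrac32\operatorname{res},\qquad\operatorname{res}\le2r,\qquad d(t_n,Ux_n)\le\xi_n. \tag{3.3}$$

**Lemma 3.3** *We have $r(x)\le\Delta(x)+\sqrt{2\Delta(x)\,d(x,p)}$. If $\kappa=1$, then also $r(x)\le3\max\{\Delta(x),\sqrt{\Delta(x)}\}$.*

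*Proof* Let $\sigma=\frac12d(T_1x,T_2x)$ and $\Delta=\Delta(x)$, so that $r(x)\le\Delta+\sigma$. By (2.2),
$$\sigma^2\le d^2(x,p)-d^2(Ux,p)\le2\Delta\,d(x,p).$$
If $\kappa=1$, then (2.6) gives
$$\cosh\sigma\,\cosh d(Ux,p)\le\cosh d(x,p)\le e^\Delta\cosh d(Ux,p).$$
So $\cosh\sigma\le e^\Delta$. This yields $\sigma\le2\sqrt\Delta$ when $\Delta\le1$, and $\sigma\le\Delta+\log2\le2\Delta$ when $\Delta\ge1$. □

The next lemma is a CAT(0) form of the estimate in [9].

**Lemma 3.4** *Let $\hat x_0=y\in C$ and $\hat x_{n+1}=y\#_{(n+1)/(n+2)}U\hat x_n$. For $n\ge1$,*
$$d(\hat x_n,p)\le d(y,p),\qquad\Delta(\hat x_n)\le\frac2n\,d(y,\hat x_n)\le\Delta(y).$$

*Proof* The first inequality follows by induction from (2.1).

Put $\beta_n=n/(n+1)$, $a_n=d(y,U\hat x_n)$ and $b_n=d(U\hat x_{n-1},U\hat x_n)$. Since $b_{n+1}\le d(\hat x_n,\hat x_{n+1})$, inequality (2.3) gives
$$(n+1)(n+2)b_{n+1}^2-\beta_{n+1}a_n^2\le n(n+1)b_n^2-\beta_na_{n-1}^2.$$
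The right side is nonpositive for $n=1$, because $b_1\le a_0/2$. Hence, for all $n\ge1$,
$$b_n\le\frac{a_{n-1}}{n+1}=\frac{d(y,\hat x_n)}n=d(\hat x_n,U\hat x_{n-1}).$$
The triangle inequality gives the bound on $\Delta(\hat x_n)$. Finally, $d(y,\hat x_{n+1})\le\beta_{n+1}\big(d(y,\hat x_n)+\Delta(y)\big)$, and induction gives $d(y,\hat x_n)\le n\Delta(y)/2$. □

Lemma 3.3 loses a square root in passing from $\Delta$ to $r$. The following lemma reduces this loss along a long geodesic.

**Lemma 3.5** *Let $\kappa=1$ and $0<\delta\le1/200$. Suppose that $y,y'\in C$ satisfy $\Delta(y)\le\delta$, $\Delta(y')\le\delta$ and $\ell=d(y,y')\ge12$. Then the segment $\Gamma=[y,y']$ contains a point $x$ with*
$$r(x)\le2\delta+330\sqrt{\delta/\ell}.$$

*Proof* Let $\gamma:[0,\ell]\to\Gamma$ have unit speed. Put $m=\lfloor\ell\rfloor$ and $h=\ell/m\in[1,2]$.

*Each mapping almost preserves the length of $\Gamma$.* By (2.1),
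$$\ell-2\delta\le d(Uy,Uy')\le\tfrac12d(T_1y,T_1y')+\tfrac12d(T_2y,T_2y').$$
Both distances on the right are at most $\ell$, so both are at least $\ell-4\delta$.

Fix $i\in\{1,2\}$, and put
$$v_j=T_i\gamma(jh)\quad(0\le j\le m),\qquad e_j=2h-d(v_{j-1},v_{j+1})\ge0\quad(0<j<m).$$
Consecutive points $v_j$ are at distance at most $h$. The triangle inequality therefore gives $d(v_0,v_m)\le\ell-\sum_{j\text{ odd}}e_j$, and the same holds for even $j$. Hence
$$e_j\le4\delta,\qquad\sum_je_j\le8\delta.$$

*The image stays close to $\Gamma$ in mean square.* Let $m_j=v_{j-1}\#v_{j+1}$. By (2.2),
$$d^2(v_j,m_j)\le h^2-(h-e_j/2)^2\le2e_j\le0.04.$$
Put $s_j=\sinh d(v_j,\Gamma)$. We use (2.7), the bound $h-e_j/2\ge0.99$, and the inequality $\sinh(a+t)\le e^t\sinh a+\sinh t$ for $a,t\ge0$. They give
$$s_j\le\frac{e^{0.2}}{2\cosh0.99}(s_{j-1}+s_{j+1})+\sinh\sqrt{2e_j}\le0.4(s_{j-1}+s_{j+1})+1.01\sqrt{2e_j}. \tag{3.4}$$
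By Lemma 3.3, both $s_0$ and $s_m$ are at most $\sinh(3\sqrt\delta)\le3.03\sqrt\delta$. Taking Euclidean norms over $0<j<m$ in (3.4), we find
$$\|s\|\le0.8\|s\|+0.4(s_0+s_m)+4.04\sqrt\delta,$$
so $\|s\|\le33\sqrt\delta$. Combining the two values of $i$,
$$\sum_{0<j<m}\ \max_{i=1,2}d^2\big(T_i\gamma(jh),\Gamma\big)\le2178\,\delta. \tag{3.5}$$

*Choice of the point.* Let $t_*$ minimize the convex function $\varphi(t)=d(\gamma(t),p)$ on $[0,\ell]$. At least $m-5\ge\ell/2$ of the indices in (3.5) satisfy $|jh-t_*|\ge2$. For one of them, put $t=jh$ and $x=\gamma(t)$, chosen so that there are $u_1,u_2\in[0,\ell]$ with
$$d(T_ix,\gamma(u_i))\le b:=66\sqrt{\delta/\ell}\qquad(i=1,2).$$
Reversing $\gamma$ if necessary, we may assume $t\ge t_*+2$.

*Neither mapping slides $x$ far along $\Gamma$.* By (2.6),
$$2\cosh1\,\cosh\varphi(t-1)\le\cosh\varphi(t-2)+\cosh\varphi(t).$$
Since $\varphi(t-2)\le\varphi(t-1)$ and $2\cosh1>3$, we get $\cosh\varphi(t)\ge2\cosh\varphi(t-1)$. The function $\log\cosh$ is 1-Lipschitz, so $\varphi(t)-\varphi(t-1)\ge\log2>\frac12$. By convexity,
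$$\varphi(u)\ge\varphi(t)+\tfrac12(u-t)\qquad(u\ge t).$$
On the other hand, $\varphi(u_i)\le d(T_ix,p)+b\le\varphi(t)+b$. Therefore
$$u_i\le t+2b\qquad(i=1,2). \tag{3.6}$$

Let $\bar u=(u_1+u_2)/2$. By (2.1), $d(Ux,\gamma(\bar u))\le b$, and so
$$\ell-\bar u\le b+d(Ux,Uy')+\delta\le b+\ell-t+\delta.$$
Thus $u_1+u_2\ge2t-2b-2\delta$. Together with (3.6), this gives $|u_i-t|\le2\delta+4b$. Hence $d(x,T_ix)\le2\delta+5b$ for both $i$. □

**Lemma 3.6** *Let $d(y_0,p)\le R$. For every stage $k$ that Algorithm 3.1 begins, the following hold.*

*(i) $\Delta(y_k)\le\delta_k\le8R$. All points $x_n,w_j$ of the stage lie within distance $d(y_k,p)+\delta_k/60\le2R$ of $p$.*

*(ii) The stage uses at most $128R/\delta_k$ evaluations of $S$.*

*(iii) Suppose that $\kappa=1$ and $\delta_k\le1/400$, and that Step 3 is reached with a power of two $n\ge120/\delta_k$. Then one of $x_n,w_1,\dots,w_n$ has residual at most $10\delta_k+3000/\sqrt n$.*

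*Proof* (i) By (3.3), $\Delta(y_0)\le\delta_0\le4r(y_0)\le8R$. At a restart,
$$\Delta(y_{k+1})\le\delta_k/3+\delta_k/100\le\delta_{k+1}.$$
Let $\hat x_n$ be the sequence of Lemma 3.4 with $y=y_k$. By (2.1) and (3.3),
$$d(x_n,\hat x_n)\le\sum_{j\ge0}\xi_j\le\delta_k/60. \tag{3.7}$$
Hence $d(x_n,p)\le d(y_k,p)+\delta_k/60$, and the same holds for $w_j$ by convexity. By induction on $k$, this bound is at most $R+\delta_0/30\le2R$.

(ii) Suppose that Step 2 does not restart at an index $n\ge1$. Then
$$\Delta(\hat x_n)>\Big(\frac13-\frac1{100}-\frac1{30}\Big)\delta_k>\frac{\delta_k}4.$$
Lemma 3.4 gives
$$n\delta_k/8\le d(y_k,\hat x_n)\le\min\{n\delta_k/2,\ 4R\}. \tag{3.8}$$
So the last index $n_k$ of the stage is at most $1+32R/\delta_k$. Steps 1 and 3 together use at most $3n_k+1\le128R/\delta_k$ evaluations.

(iii) By (3.7) and (3.8), the length $\ell=d(y_k,x_n)$ lies in $[n\delta_k/10,\ n\delta_k]$. Also $\Delta(x_n)\le2\delta_k$, by Lemma 3.4 and (3.7). Lemma 3.5 with $\delta=2\delta_k$ gives a point of $[y_k,x_n]$ at which
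$$r\le4\delta_k+1500/\sqrt n.$$
One of $x_n,w_1,\dots,w_n$ lies within $\delta_k/2$ of that point. The claim follows because $r$ is 2-Lipschitz and $\operatorname{res}\le2r$. □

**Theorem 3.7** *Under the assumptions of this section, let $d(y_0,\Omega)\le R$.*

*(i) If $0<\varepsilon\le R$, Algorithm 3.1 stops after $O(\mathcal N_\kappa(R,\varepsilon))$ evaluations of $S$ and $O(\mathcal N_\kappa(R,\varepsilon)\log(2R/\varepsilon))$ subproblems (1.2). The implied constants are absolute.*

*(ii) If $\varepsilon=0$, it either stops at a point of $\Omega$ or its iterates converge to a point of $\Omega$.*

*Proof* (i) Choose $p\in\Omega$ with $d(y_0,p)\le R$. By Lemma 3.6(ii), for every $\bar\delta>0$,
$$\text{the stages with }\delta_k>\bar\delta\text{ use at most }256R/\bar\delta\text{ evaluations in total.} \tag{3.9}$$
A stage is begun only if $\operatorname{res}(y_k)>\varepsilon$. Lemma 3.3 then gives $\varepsilon<2\delta_k+4\sqrt{R\delta_k}$, so
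$$\delta_k>\varepsilon^2/(64R). \tag{3.10}$$
By (3.9) the total is $O(R^2/\varepsilon^2)$. This proves the evaluation bound when $\kappa R^2\le1$.

Now let $\kappa R^2>1$. Multiplying distances by $\sqrt\kappa$ and $f$ by $\kappa$ changes neither the iterates nor the value of $\mathcal N$. So we may assume $\kappa=1$ and $R>1$. The second part of Lemma 3.3 shows that every stage begun satisfies
$$\delta_k>\min\{\varepsilon,\varepsilon^2\}/36.$$
If $\varepsilon\ge1$, then (3.9) gives the bound $O(R/\varepsilon)$.

If $\varepsilon<1$, put $\bar\delta=\min\{\varepsilon,R\varepsilon^2\}/400$. The stages with $\delta_k>\bar\delta$ use $O(R/\varepsilon+\varepsilon^{-2})$ evaluations. Every other stage satisfies $\varepsilon^2/36<\delta_k\le\bar\delta$, so there are at most $1+\log_2R$ of them.

Let $n$ be the least power of two with $n\ge(6000/\varepsilon)^2$. In each remaining stage, $n\delta_k\ge120$ and $\delta_k\le1/400$. If the stage reaches Step 3 at this index, Lemma 3.6(iii) provides a residual of at most $10\delta_k+\varepsilon/2\le\varepsilon$, and the algorithm stops. Each such stage therefore uses $O(\varepsilon^{-2})$ evaluations. The total is
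$$O\Big(\frac R\varepsilon+\frac{1+\log R}{\varepsilon^2}\Big)=O(\mathcal N_1(R,\varepsilon)).$$

It remains to count subproblems. In Step 1, $d(x_n,z_1)\le2r(x_n)\le8R$. By (3.10) and the bound $n\le1+32R/\delta_k$, the ratio $8R/\xi_n$ is bounded by a polynomial in $R/\varepsilon$. So Step 1 solves $O(\log(2R/\varepsilon))$ subproblems. Step 3 solves one subproblem per evaluation.

(ii) Suppose that the algorithm never stops. Every stage is finite, $\Delta(y_k)\to0$, and $r(y_k)\to0$ by Lemma 3.3. The bounded sequence $(y_k)$ thus has a cluster point $p\in\Omega$. Lemma 3.6(i), applied with this $p$, gives $d(y_{k+1},p)\le d(y_k,p)+\delta_k/60$. Since $\sum\delta_k<\infty$, we get $y_k\to p$. The same lemma then gives convergence of all $x_n$ and $w_j$. □

### 3.2 The lower bound

An algorithm now means any measurable, possibly randomized, rule that chooses points adaptively, receives the values of an unknown mapping at them, and returns a point. All other computation is free.

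**Lemma 3.8** *Let $K$ be $\mathbb H^\nu$ or $\mathbb R^\nu$, with base point $o$. Suppose that $0<\rho\le R/4$, $0<q<1$, and that the integer $n\ge1$ satisfies*
$$n\log q^{-2}<\log\frac R{2\rho}. \tag{3.11}$$
*If $\nu$ is large enough, there is a random $q$-contraction $V:K\to K$, with fixed point $p$ satisfying $d(o,p)\le R$, that has the following property. For every algorithm making $n$ evaluations of $V$, with probability at least $2/3$ all $n$ values are at distance greater than $\rho$ from $p$.*

*Proof* First let $K=\mathbb H^\nu$ and $\Lambda(t)=\log\cosh t$.

*Coordinates.* Choose a uniformly random orthonormal system $e_1,\dots,e_{2n}$ orthogonal to $o$. Put $E_j=K\cap\operatorname{span}(o,e_1,\dots,e_j)$. Parametrize $E_{2n}$ by $X(t_1,\dots,t_{2n})=X_{2n}$, where
$$X_0=o,\qquad X_j=\cosh t_j\,X_{j-1}+\sinh t_j\,e_j.$$
In these coordinates the metric is $\sum_j\big(\prod_{i>j}\cosh^2t_i\big)\,dt_j^2$, and
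$$\Lambda\big(d(X(t),E_j)\big)=\sum_{i>j}\Lambda(t_i). \tag{3.12}$$
The projection of $x\in K$ onto $E_{2n}$ has coordinates $t_j(x)$ given by
$$\tanh t_j(x)=\frac{\langle x,e_j\rangle}{\big(\langle x,o\rangle^2-\sum_{i<j}\langle x,e_i\rangle^2\big)^{1/2}}.$$
Thus $t_j(x)$ depends only on $x$ and $e_1,\dots,e_j$. The denominator is at least one, so $|\tanh t_j(x)|\le|\langle x,e_j\rangle|$.

*The contraction.* Choose $a>0$ with $\sum_{j=1}^{2n}\Lambda(aq^{j-1})=\Lambda(R)$. For small $\tau>0$, put $g(t)=q\max\{t-\tau,0\}$. Write $x'$ for the projection of $x$ onto the closed ball $B(o,R)$, and define
$$Vx=X\big(a,\ g(t_1(x')),\ \dots,\ g(t_{2n-1}(x'))\big).$$
The function $g$ is $q$-Lipschitz and $|g(t)|\le|t|$. By the formula for the metric, the map $X(t)\mapsto X(a,g(t_1),\dots,g(t_{2n-1}))$ multiplies lengths of curves by at most $q$. Both projections are nonexpansive, so $V$ is a $q$-contraction.

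Put $p_1=a$, $p_{j+1}=g(p_j)$ and $p=X(p_1,\dots,p_{2n})$. Since $0\le p_j\le aq^{j-1}$, identity (3.12) gives $d(o,p)\le R$. Hence $Vp=p$.

Concavity of $\tanh$ on $[0,\infty)$ gives $\Lambda(st)\ge s^2\Lambda(t)$ for $s\in[0,1]$. Therefore
$$\lim_{\tau\to0}\Lambda(d(p,E_n))=\sum_{j=n+1}^{2n}\Lambda(aq^{j-1})\ge\tfrac12q^{2n}\Lambda(R)>\frac\rho R\Lambda(R)\ge\Lambda(\rho).$$
The last two steps use (3.11) and the convexity of $\Lambda$. Fix $\tau$ so small that $d(p,E_n)>\rho$.

*One coordinate is revealed per evaluation.* Fix the internal randomness of the algorithm. Consider the auxiliary run in which its $k$th query $x^k$ is answered by
$$X\big(a,\ g(t_1((x^k)')),\ \dots,\ g(t_{k-1}((x^k)')),\ 0,\dots,0\big)\in E_k.$$
In this run, $x^k$ is a function of $e_1,\dots,e_{k-1}$. Given these vectors, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a space of dimension at least $\nu-2n$. Hence
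$$\mathbb E\langle(x^k)',e_j\rangle^2\le\frac{\sinh^2R}{\nu-2n}.$$
By Markov's inequality and a union bound, for large $\nu$ the following holds with probability at least $2/3$: $t_j((x^k)')\le\tau$ for all $k\le n$ and $j\ge k$. On this event every auxiliary answer equals $Vx^k$. The true run then coincides with the auxiliary run, and all its answers lie in $E_n$.

For $K=\mathbb R^\nu$, the same proof works with Cartesian coordinates and $\Lambda(t)=t^2/2$. □

**Theorem 3.9** *There is an absolute constant $a_0>0$ with the following property. Let $R,\varepsilon,\lambda>0$, and let $n\ge1$ be an integer. Suppose that either*

*(i) $M$ is a hyperbolic space of curvature $-\kappa<0$ and $n\le a_0\mathcal N_\kappa(R,\varepsilon)$; or*

*(ii) $M$ is the product of a hyperbolic or Euclidean space with $\mathbb R$, and $n\le a_0R^2/\varepsilon^2$.*

*If the dimension of $M$ is large enough, there are $y_0\in M$ and a bifunction $f$ on $C=M$, satisfying (D1)–(D4) for all $c_1,c_2>0$, such that the following holds. For every algorithm that knows $f$ and evaluates $S$ fewer than $n$ times, there is a nonexpansive $S$ with $d(y_0,\Omega)\le R$ for which the output has residual greater than $\varepsilon$ with probability at least $2/3$.*

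*Proof* Rescale so that the hyperbolic curvature is $-1$. Write points of $M$ as $(y,h)\in K\times\mathbb R$, with metric $\omega(h)^2g_K+dh^2$. In case (i), $K$ is a totally geodesic hyperplane and $\omega=\cosh$. In case (ii), $\omega=1$. Put $y_0=(o,0)$ and
$$f(x,v)=\frac1{2\lambda}\big(d^2(v,K)-d^2(x,K)\big). \tag{3.13}$$
Conditions (D1)–(D4) hold, $EP(f,M)=K$, and $\Pi_x(x)=(y,h/2)$ for $x=(y,h)$.

Given $\rho$, put $\eta=4\varepsilon$ and $q^{-2}=\omega(\eta)^2+\eta^2/\rho^2$. Assuming (3.11), take $V$ from Lemma 3.8 and define
$$S(y,h)=\big(Vy,\ \eta\min\{1,\ d(Vy,p)/\rho\}\big).$$
The map $y\mapsto(y,\eta\min\{1,d(y,p)/\rho\})$ is $q^{-1}$-Lipschitz. Hence $S$ is nonexpansive, and $(p,0)\in\Omega$.

Simulate the given algorithm by answering each query $(y,h)$ with $(Vy,\eta)$, and count its output as one more query. By Lemma 3.8, with probability at least $2/3$ all these answers are the true values of $S$. The output $x=(y,h)$ then satisfies
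$$4\varepsilon=\eta\le|h|+d(x,Sx)\le3\operatorname{res}(x),$$
so the algorithm fails. By averaging, some fixed $V$ has the same failure probability or more. It remains to check (3.11).

In case (ii), take $\rho=R/4$. Then $\log q^{-2}\le256\varepsilon^2/R^2$, so every $n<(\log2)R^2/(256\varepsilon^2)$ is allowed.

In case (i), take $\rho=\min\{1,R/4\}$. Then
$$\log q^{-2}\le2\log\cosh\eta+\eta^2/\rho^2\le32\varepsilon^2/\rho^2.$$
So every
$$n<\frac{\rho^2}{32\varepsilon^2}\log\frac R{2\rho}$$
is allowed. This quantity is at least an absolute constant times $\varepsilon^{-2}\log(1+R^2)$.

For the other term of $\mathcal N_1$, take instead $\rho=R/4$, $q^{-1}=1+\varepsilon/\rho$ and $S(y,h)=(Vy,0)$. Condition (3.11) holds for $n<(\log2)R/(8\varepsilon)$. With probability at least $2/3$, the output $x=(y,h)$ satisfies
$$d(x,Sx)\ge d(y,Vy)\ge d(y,p)-d(Vy,p)\ge(q^{-1}-1)\,d(Vy,p)>\varepsilon.$$
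One of the two terms of $\mathcal N_1$ is at least half of their sum, which completes case (i). □

Theorems 3.7 and 3.9 prove Theorem 1.1. They also show that $R^2/\varepsilon^2$ is the exact order in case (ii). The Euclidean case is included only for comparison.

## 4 Applications

### 4.1 Common fixed points in CAT($-\kappa$) spaces

**Corollary 4.1** *Let $T_1,T_2$ be nonexpansive self-maps of a complete CAT($-\kappa$) space, with a common fixed point within distance $R$ of $y_0$. Let $0<\varepsilon\le R$. Run Algorithm 3.1 with $t_n=T_1x_n\#T_2x_n$ and with $r$ in place of $\operatorname{res}$. It finds $x$ with $\max_id(x,T_ix)\le\varepsilon$ after $O(\mathcal N_\kappa(R,\varepsilon))$ evaluations of the two mappings.*

*Proof* Relations (3.3) hold trivially. Lemmas 3.3–3.6 and the evaluation count in Theorem 3.7(i) use only these relations, nonexpansiveness, and the comparison inequalities of Sect. 2. □

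### 4.2 Variational inequalities

Let $G$ be a continuous vector field on $C$ such that $f_G(x,v)=\langle Gx,\exp_x^{-1}v\rangle$ satisfies (D1). The solution set $VIP(G,C)$ of the variational inequality is $EP(f_G,C)$. On a curved manifold $f_G(x,\cdot)$ is generally not convex [28], so we use the resolvent directly. Let $J_Gx$ be the point $z\in C$ with
$$\langle\lambda Gz-\exp_z^{-1}x,\ \exp_z^{-1}v\rangle\ge0\qquad(v\in C). \tag{4.1}$$

**Corollary 4.2** *Let $M$ have curvature at most $-\kappa$. Suppose that $F(S)\cap VIP(G,C)$ contains a point $p$ with $d(y_0,p)\le R$, and let $0<\varepsilon\le R$. Then $J_G$ is well defined, and $O(\mathcal N_\kappa(R,\varepsilon))$ evaluations of $J_G$ and $S$ suffice to find $x$ with $d(x,J_Gx)\le\varepsilon$ and $d(x,Sx)\le\varepsilon$.*

*Proof* A continuous variational inequality on a compact convex subset of $M$ has a solution [29]. Solve (4.1) on $C\cap B(p,\rho)$, where $\rho>d(x,p)$. Taking $v=p$ and using monotonicity gives $\langle\exp_z^{-1}x,\exp_z^{-1}p\rangle\le0$. Hence $d(z,p)\le d(x,p)<\rho$, and $z$ solves (4.1) on all of $C$.

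By the cosine inequality, (4.1) implies (3.2) for $f_G$. As in Lemma 3.2, it follows that $J_G$ is single-valued and nonexpansive. By (4.1), its fixed points are the points of $VIP(G,C)$. Now apply Corollary 4.1. □

## 5 Examples

Take $\kappa=1$ and $R\ge2$. For $\varepsilon\le1/R$, Algorithm 3.1 uses $O(\varepsilon^{-2}\log R)$ evaluations. We show that the two standard ways of iterating $U$ can need order $R/\varepsilon^2$ steps, already in dimensions two and three.

**Example 5.1** (A fixed anchor) Let $\varepsilon\le0.1$. Take lines $L_1,L_2\subset\mathbb H^2$ that meet at $p$ at angle $2\theta$, where $\sin\theta\,\sinh1=\sinh2\varepsilon$. Put
$$f(x,v)=\frac R\lambda\big(d(v,L_1)-d(x,L_1)\big),$$
and let $S$ be the projection onto $L_2$. On $B(p,R)$, the resolvent $J$ is the projection onto $L_1$.

Parametrize a ray bisecting the angle by the distance $s$ from $p$. For $s\le R$, the map $U$ sends $s$ to $u(s)$, where $\tanh u(s)=\cos^2\theta\,\tanh s$. The function $u$ is increasing, and
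$$1-u(1)\le\sin^2\theta\,\sinh1\cosh1\le6\varepsilon^2.$$
Every point with $s\ge1$ has residual at least $2\varepsilon$.

The viscosity iteration started and anchored at $s_0=R$ is $s_{n+1}=\alpha_nR+(1-\alpha_n)u(s_n)$. If $s_n\ge1$, then
$$s_{n+1}\ge1+\alpha_n(R-1)-6\varepsilon^2.$$
So the residual exceeds $\varepsilon$ until some $\alpha_n$ falls below $6\varepsilon^2/(R-1)$. With the usual weights $\alpha_n=1/(n+2)$, this takes at least $(R-1)/(6\varepsilon^2)-2$ steps.

**Example 5.2** (No anchor) Let $M=\mathbb H^3$, with a plane $K$, coordinates $(y,h)$ and the bifunction (3.13). Then $J(y,h)=(y,h/2)$. Fix $R$, and let $\eta=2\varepsilon$ and $\tau=3\eta^2$ be small. The implied constants below may depend on $R$.

In polar coordinates about $p\in K$, let $\gamma(t)$ have radius $R-t$ and angle $2\pi t/R$. Then
$$Q(t,s):=\sinh^2\frac{d(\gamma(t),\gamma(s))}2=\sinh^2\frac{t-s}2+\sinh(R-t)\sinh(R-s)\sin^2\frac{\pi(t-s)}R.$$
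For $t,s\in[0,3R/4]$ with $|t-s|\le R/2$, the second term is at least the first, because
$$\sinh\frac{|t-s|}2\le\frac{2|t-s|}R\sinh\frac R4,\qquad\sin\frac{\pi|t-s|}R\ge\frac{2|t-s|}R.$$
Consequently $(\partial_t+\partial_s)Q\le-Q$ in this range.

Put $Y(t)=(\gamma(t),2\eta)$ and $Sp=p$. For $0\le t\le R/2$, define $SY(t)$ by $JY(t)\#SY(t)=Y(t+\tau)$. Expanding (2.5) in Minkowski coordinates gives
$$SY(t)=(\gamma(t+2\tau),3\eta)+O(\eta^4),$$
with the error bounded in the $C^1$ norm in $t$. Since $Q(t,s)\ge|t-s|^2/4$, it follows that
$$\frac{\sinh^2\frac12d(SY(t),SY(s))}{\sinh^2\frac12d(Y(t),Y(s))}\le\frac{\cosh^23\eta}{\cosh^22\eta}\,e^{-2\tau}+O(\eta^4)=1-\eta^2+O(\eta^4),$$
$$\frac{\cosh d(SY(t),p)}{\cosh d(Y(t),p)}=1+\Big(\frac52-6\tanh(R-t)\Big)\eta^2+O(\eta^4).$$
Both ratios are less than one for small $\eta$. By Proposition 2.4, $S$ extends to a nonexpansive self-map of $\mathbb H^3$, and $p\in\Omega$.

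The starting point $Y(0)$ is within distance $R+4\varepsilon$ of $p$. The iterates $U^nY(0)=Y(n\tau)$ have residual at least $2\varepsilon$ for all $n\le R/(24\varepsilon^2)$.

## 6 Conclusion

For monotone Lipschitz-type equilibrium problems with a nonexpansive fixed point constraint and curvature at most $-\kappa<0$, the optimal dimension-free number of evaluations of the mapping has order $R/\varepsilon+\log(1+\kappa R^2)/(\kappa\varepsilon^2)$. No inertial or viscosity scheme can improve the exponent of $\varepsilon$. Restarted viscosity with a backward search does attain the logarithmic coefficient, and this gain disappears when one flat factor is added.

The results concern residuals rather than the distance to $\Omega$, and the limit of Algorithm 3.1 is not prescribed in advance. The numerical constants have not been optimized. We leave open whether the upper bound extends to pseudomonotone bifunctions, and whether the extra logarithm in the number of subproblems can be removed.
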